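# Randomized Experiments as Their Own Training Data: Valid Inference with Any Bounded Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome models make randomized experiments more precise, and inference is simple when the model is trained on external data. When it is trained on the experiment itself, the theory of cross-fitting assumes that the learner converges or is stable. We give an estimator that needs neither assumption. We consider $N$ i.i.d. units, a known treatment probability, bounded outcomes and predictions, and an efficient variance bounded away from zero. The estimator is unbiased, makes polynomially many calls to the learner, and has a Wald interval that is asymptotically exact uniformly over all learners.

For any fixed $\varepsilon>0$, it can be tuned so that its variance is asymptotically no larger than if the same learner had been trained on an independent sample of size $(1-\varepsilon)N/(1+\eta)$. Here $\eta\in[0,1]$ measures how much the training records reveal about treatment assignment. For equal allocation, we prove that no valid confidence interval can improve the factor $1/(1+\eta)$ in the worst case.

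## 1 Introduction

A randomized experiment needs fewer participants when their outcomes can be predicted from baseline covariates. De Bartolomeis et al. [1] showed how to obtain this gain from foundation models. Their Hybrid Augmented Inverse Probability Weighting (H-AIPW) estimator combines several pretrained models with a regression fitted to the experiment. The pretrained models may be arbitrarily biased. The fitted regression, however, must converge to a fixed function.

This restriction matters as soon as a foundation model is allowed to learn from the experiment, by fine-tuning or through examples in its prompt. Such learning is the natural remedy when the model is poorly aligned with the study population. But nothing guarantees that the result has settled near a limit at the available sample size. Without such a guarantee, cross-fitted scores can be correlated and their average can be far from normal.

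We therefore ask: can an experiment serve as the training sample for an arbitrary black-box learner without losing valid inference, and how much is it then worth compared with external data? We answer both parts for bounded outcomes and predictions, in the setting of Section 3.

- **Validity.** We introduce Self-stacked AIPW (S-AIPW), which applies the combination step of H-AIPW to the learner's own subsample refits. When the efficient variance is bounded away from zero, the studentized estimator is asymptotically standard normal, uniformly over all learners (Theorem 1). The refits may use any fixed fraction of the sample below one.
- **Efficiency.** S-AIPW is asymptotically at least as precise as AIPW with the learner trained on almost $N/(1+\eta)$ independent units (Theorem 2). This is half the sample for a learner that sees the treatment labels. It is nearly the whole sample for a blinded learner when treatment changes the conditional outcome distribution only slightly.
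- **Optimality.** Under equal allocation, no valid interval can make the same guarantee for a larger fraction than $1/(1+\eta)$ (Theorem 3).

## 2 Related work

We build on AIPW estimation [2], cross-fitting [3], and leave-one-out adjustment in experiments [4]. Covariances between leave-one-out scores already appear in [4].

**Conditions on the learner.** Like [1], several recent results allow a misspecified learner but require it to approach a deterministic limit [5, 6, 7]. Stability conditions are an alternative [8]. Normal limits with non-negligible covariance between folds are known for particular high-dimensional regressions [9], and under locality and mean-square stability conditions [10]. Our result places no condition on the learner other than bounded predictions. In exchange, we change how its fits are combined.

**Inference with arbitrary learners.** Training only on earlier units gives a martingale [11]. The variance of that estimator averages the learning curve over all sample sizes up to $N$. If a learner is useless below $0.4N$ units and accurate above, this forfeits 40% of the gain, whereas Theorem 2 retains all of it. Randomization tests also allow arbitrary adjustment [12], but their exactness concerns sharp null hypotheses rather than the average effect.

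**Techniques.** Stacking [13] and penalized combination of subsample fits [14] are established prediction methods. Bagging stabilizes any bounded learner [15], and Lemma 2 is a bound of that type. It has also been used to control seed variability in AIPW [16]. Our limit theorem uses a Stein coupling [17]. It draws on the link between small operator norms and normality [18], and on the characteristic-function argument for mixed normal limits in [19]. Our lower bound uses a mixture over many small cells, as in [20]. The main new step is Lemma 3, which shows that stacking itself supplies the property needed for normality.

## 3 Background on randomized experiments

We observe $N$ i.i.d. copies of $O=(X,A,Y)\sim\mathbb P$, where $X$ lies in a standard Borel space, $A\in\{0,1\}$, and $Y=Y(A)$. The target is $\theta=\mathbb E[Y(1)-Y(0)]$.

**Assumption 1.** The treatment $A$ is independent of $(X,Y(0),Y(1))$, the probabilities $\pi_a=\mathbb P(A=a)\in(0,1)$ are known and fixed, and $|Y|\le1$.

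### 3.1 The AIPW score

Let $H=A/\pi_1-(1-A)/\pi_0$. The AIPW score with outcome regressions $h_0,h_1$ equals $H(Y-h(X))$, where $h=\pi_0h_1+\pi_1h_0$. We therefore work with a single function $h$. The best choice is
$$g(x)=\pi_0\,\mathbb E[Y(1)\mid X=x]+\pi_1\,\mathbb E[Y(0)\mid X=x].$$
Direct calculation gives
$$\mathbb E[H\mid X]=0,\qquad \pi_0\pi_1\mathbb E[H^2\mid X]=1,\qquad \pi_0\pi_1\mathbb E[H^2Y\mid X]=g(X).\tag{1}$$
Hence the score has mean $\theta$ and variance
$$V(h)=V^\star+\frac{\|h-g\|^2}{\pi_0\pi_1},\tag{2}$$
where $\|\cdot\|$ is the $L^2(\mathbb P_X)$ norm and $V^\star=V(g)$ is the efficient variance.

### 3.2 Learners and the external benchmark

The learner sees a *record* $W$, which is a fixed function of $O$ that includes $X$. A *learner* is any measurable, possibly randomized, map from $m$ records to a function $\widehat h$ with values in $[-1,1]$. We present the records in random order. We may also have pretrained models $f_1,\dots,f_d$ with values in $[-1,1]$, fixed independently of the experiment. The distribution, the learner, and the models may all change with $N$.

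For weights $\mu\in\mathbb R^{d+1}$, define
$$V_{\rm ext}(m,\mu)=\mathbb E\,V\Big(\mu_0\widehat h+\sum_{j=1}^d\mu_jf_j\Big),$$
where $\widehat h$ is trained on $m$ fresh records. This is the scaled variance of the combined AIPW estimator if an external sample of size $m$ were free. We write $V_{\rm ext}(m)$ when $\mu=(1,0,\dots,0)$.

The *leakage* of the records is
$$\eta=\operatorname*{ess\,sup}_x\ \pi_0\pi_1\,\mathbb E\big[(\mathbb E[H\mid W])^2\mid X=x\big]\in[0,1].$$
An unblinded learner has $W=O$ and $\eta=1$. A blinded learner has $W=(X,Y)$. For a blinded learner, equal allocation, and a binary outcome with success probabilities $p_0(x),p_1(x)$,
$$\eta=\operatorname*{ess\,sup}_x\frac{(p_1-p_0)^2}{4\bar p(1-\bar p)},\qquad \bar p=\frac{p_0+p_1}{2}.$$
For example, $|p_1-p_0|\le0.1$ and $\bar p\in[0.2,0.8]$ give $1/(1+\eta)>0.98$.

Cross-fitting alone does not protect against arbitrary learners. Let $\pi_1=1/2$, let $Y$ be a fair sign independent of $(X,A)$, and let the learner return the product of $2A_j-1$ over its training set. Then $\theta=0$, but leave-one-out AIPW equals $\pm2+o_{\mathbb P}(1)$. The coverage of its usual Wald interval tends to zero.

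## 4 Methodology

### 4.1 Self-stacked Augmented Inverse Probability Weighting

Reserve $n_0=\lceil\sqrt N\rceil$ validation units, and index the other $n=N-n_0$ units by $[n]$. Fix $\varepsilon\in(0,1/3]$. Choose a thinning rate $q$ and a training size $m$ with
$$\varepsilon\le q\le1-\varepsilon,\qquad 1\le m\le(1-\varepsilon)qn.\tag{3}$$

**Candidate models.** For $I\subseteq[n]$ with $|I|\ge m$, define a random function $v$ as follows. Draw a uniform $m$-subset $S$ of $I$ and an independent uniform index $D\in\{0,\dots,d\}$. If $D=0$, let $v$ be the learner's fit on $S$. Otherwise let $v=f_D$. Write $\mathbb E_I$ for expectation over this draw and the learner's randomness, with the data fixed.

**Combination.** Each square-integrable function $a$ of the draw defines a combined model $h_a=\mathbb E_I[av]$. Let $\widehat u_\lambda(I)=h_{\widehat a}$, where $\widehat a$ minimizes
$$\frac{\pi_0\pi_1}{n_0}\sum_{i\in\text{validation}}H_i^2\big(Y_i-h_a(X_i)\big)^2+\lambda\,\mathbb E_I[a^2].\tag{4}$$
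This is a ridge version of the H-AIPW criterion, with one weight for each refit.

We average over penalties. Put $L=\lceil(\log_2n)^{1/3}\rceil$. For $\ell=L,\dots,L^2$, let $\lambda_\ell=2^{-\ell}$, and let $\omega_\ell\propto1/\ell$ sum to one. Define
$$\widehat u(I)=\operatorname{clip}\Big(\sum_\ell\omega_\ell\,\widehat u_{\lambda_\ell}(I)\Big)\quad\text{if }|I|\ge s_0:=(1-\varepsilon/2)qn,\tag{5}$$
and $\widehat u(I)=0$ otherwise. Here $\operatorname{clip}(y)=y$ for $|y|\le1$, and $\operatorname{clip}(y)=\operatorname{sign}(y)(1+\tanh(|y|-1))$ otherwise.

> **Algorithm 1: Self-stacked AIPW (S-AIPW)**
>
> 1. Let $B$ contain each element of $[n]$ independently with probability $q$. Set $\widetilde u(I)=\mathbb E_B\,\widehat u(I\cap B)$.
> 2. Compute the leave-one-out and leave-two-out scores
> $$\psi_i=H_i\big(Y_i-\widetilde u([n]\setminus\{i\})(X_i)\big),\qquad \psi_i^{(j)}=H_i\big(Y_i-\widetilde u([n]\setminus\{i,j\})(X_i)\big).$$
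> 3. Compute $\widehat\theta=n^{-1}\sum_i\psi_i$ and
> $$\widehat V=\Big[\frac1n\sum_i(\psi_i-\widehat\theta)^2+\frac1n\sum_{i\ne j}(\psi_i-\psi_i^{(j)})(\psi_j-\psi_j^{(i)})\Big]_+.$$
> 4. Return $\mathcal C^\alpha=\big(\widehat\theta\pm z_{1-\alpha/2}\sqrt{\widehat V/n}\big)$.

The expectations over subsets can be replaced by polynomially many random draws (Appendix A.7).

### 4.2 Asymptotic validity and efficiency

**Theorem 1 (Validity for every learner).** Under Assumption 1 and (3), $\mathbb E\widehat\theta=\theta$. For every fixed $\varepsilon$ and $v_0>0$,
$$\sup\ \sup_{t\in\mathbb R}\Big|\mathbb P\Big(\sqrt n(\widehat\theta-\theta)\le t\sqrt{\widehat V}\Big)-\Phi(t)\Big|\longrightarrow0\qquad(N\to\infty).$$
The outer supremum is over all distributions with $V^\star\ge v_0$, all learners, all finite lists of pretrained models, and all $q,m$ satisfying (3). In particular, the coverage of $\mathcal C^\alpha$ tends to $1-\alpha$ uniformly.

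The proof is in Appendix A.4. The obstacle it overcomes is the following. A learner's error may contain a term $G\,b(x)$, where $G=n^{-1/2}\sum_jH_jb(X_j)$ is a chance imbalance. This puts a multiple of $G^2-\mathbb EG^2$ into the scaled error of the estimator. Bagging shrinks the term but leaves it non-normal.

However, a direction $b$ in which the fit reacts strongly is also a direction in which the refits differ from one another. Criterion (4) re-estimates the coefficient in that direction from the validation units. The dependence that remains is spread over many directions. It changes the variance, which the second sum in $\widehat V$ accounts for, but it does not destroy normality.

**Theorem 2 (Comparison with external training).** Under Assumption 1 and (3), for every learner and every $\mu\in\mathbb R^{d+1}$, both $n\operatorname{Var}(\widehat\theta)$ and $\mathbb E\widehat V$ are at most
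$$V^\star+\max\Big\{1,\frac{\eta q}{1-q}\Big\}\big(V_{\rm ext}(m,\mu)-V^\star+e_N(\mu)\big)+o(1),$$
where $e_N(\mu)=2^{-L}(d+1)\|\mu\|_2^2/(\pi_0\pi_1)$. The $o(1)$ term depends only on $N$, $\varepsilon$, and $\pi_1$. In particular, if $q\le1/(1+\eta)$, both quantities are at most
$$V_{\rm ext}(m,\mu)+e_N(\mu)+o(1).$$

The proof is in Appendix A.5. The term $e_N(\mu)$ tends to zero when $d$ and $\mu$ are bounded. Taking $q=(1-\varepsilon)/(1+\eta)$ permits $m=\lfloor(1-\varepsilon)^2n/(1+\eta)\rfloor$, with $\varepsilon$ arbitrarily small. The choice $q=1/2$ works for every $\eta$.

If the learner does converge, taking $\mu$ to be the optimal H-AIPW weights recovers the variance guarantee of [1] for bounded models.

The leakage need not be known. Suppose the learner is defined at every sample size. Run Algorithm 1 for each $q\in\{\varepsilon,2\varepsilon,\dots\}\cap[\varepsilon,1-\varepsilon]$, with $m_q=\lfloor(1-\varepsilon)qn\rfloor$. Let $\widehat q$ minimize $\widehat V_q+\varepsilon U_q$, where the $U_q$ are independent uniform variables on $[0,1]$.

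**Corollary 1 (Unknown leakage).** Under the conditions of Theorem 1, the interval at $\widehat q$ has coverage tending to $1-\alpha$ uniformly. For every $\mu$ and every grid point $q\le1/(1+\eta)$,
$$\mathbb E\widehat V_{\widehat q}\le V_{\rm ext}(m_q,\mu)+e_N(\mu)+\varepsilon+o(1).$$

## 5 The factor $1/(1+\eta)$ is optimal

The next result covers every confidence interval, including intervals that ignore the learner or are tailored to the family of distributions.

**Theorem 3 (Lower bound).** Let $\pi_1=1/2$, $\eta_0\in(0,1]$, and $t>1/(1+\eta_0)$. There exist a blinded learner, a constant $\delta>0$, and families $\mathcal P_N$ of distributions satisfying Assumption 1 with the following properties.

1. For large $N$, every member of $\mathcal P_N$ has $Y\in\{-1,1\}$, $V^\star\ge1$, and leakage at most $\eta_0$.
2. For every $\alpha\in(0,1)$, any sequence of possibly randomized intervals $\mathcal C_N$ with $\liminf_N\inf_{\mathcal P_N}\mathbb P(\theta\in\mathcal C_N)\ge1-\alpha$ satisfies
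$$\liminf_{N\to\infty}\ \sup_{\mathbb P\in\mathcal P_N}\Big\{\frac{N\,\mathbb E|\mathcal C_N|^2}{4z_{1-\alpha/2}^2}-V_{\rm ext}(\lfloor tN\rfloor)\Big\}\ge\delta.$$

The proof is in Appendix A.6. For every $t<1/(1+\eta_0)$, Theorems 1 and 2 give valid intervals for which the expression in braces is at most $o(1)$, for every learner. The threshold is therefore exact.

A blinded learner is a special case of an unblinded one. Without a restriction on leakage, an experiment is thus guaranteed to be worth half its size as its own training sample, and no larger fraction can be guaranteed.

## 6 Conclusion

Combining a bounded learner's own refits restores Wald inference without convergence or stability assumptions. In the worst case, training on the experiment rather than on external data reduces the training sample by the factor $1+\eta$.

Apart from unbiasedness, the guarantees are asymptotic. The error terms in our normal approximation decay only as a negative power of $\log\log N$, and the number of refits is a large polynomial. We report no experiments and make no claim about small samples. The optimality is a worst-case statement: another method may be better for a particular learner.

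# Appendices

## A Proofs

Throughout, $N$ is sufficiently large and $C$ denotes constants depending only on $\varepsilon$ and $\pi_1$. Put
$$\gamma=\frac q{1-q},\qquad \zeta=(\log L)^{-1/2}\to0,\qquad \lambda_{\min}=2^{-L^2}=n^{-o(1)}.$$
For a function $f$ of subsets of $[n]$ and a vector $w\in\mathbb R^n$, write
$$\Delta_jf(I)=f(I)-f(I\setminus j),\qquad \partial_wf(I)=n^{-1/2}\sum_{j\in I}w_j\Delta_jf(I).$$
Note that $\Delta_j\Delta_j=\Delta_j$.

We first analyze a population version of the stack. Let $u_\lambda(I)=h_a$, where $a$ minimizes
$$\|g-h_a\|^2+\lambda\,\mathbb E_I[a^2].\tag{6}$$
By (1), this is the expectation of (4) up to an additive constant. Define $u(I)$ from the $u_\lambda(I)$ as in (5), and let $\bar u(I)=\mathbb E_B\,u(I\cap B)$. These functions are bounded by 2 and depend on the data only through $(W_i)_{i\in I}$.

### A.1 Two elementary lemmas

**Lemma 1.** Let $\xi_i$ and $\xi_i^{(j)}$, for $j\neq i$, be bounded functions of $O_1,\dots,O_n$. Suppose both have conditional mean zero given $(O_k)_{k\ne i}$, and $\xi_i^{(j)}$ does not depend on $O_j$. Then
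$$\begin{aligned}\mathbb E\Big(\sum_i\xi_i\Big)^2&=\sum_i\mathbb E\xi_i^2+\sum_{i\ne j}\mathbb E(\xi_i-\xi_i^{(j)})(\xi_j-\xi_j^{(i)})\\&\le\sum_i\mathbb E\xi_i^2+\sum_{i\ne j}\mathbb E(\xi_i-\xi_i^{(j)})^2.\end{aligned}$$

*Proof.* The products $\xi_i\xi_j^{(i)}$, $\xi_i^{(j)}\xi_j$, and $\xi_i^{(j)}\xi_j^{(i)}$ have mean zero, by integrating over $O_i$ or $O_j$. This gives the equality. The inequality follows from $2xy\le x^2+y^2$. ∎

**Lemma 2.** Let $f$ be a set function with values in a Hilbert space. Put $\bar f(I)=\mathbb E_Bf(I\cap B)$ and $\sigma^2=\mathbb E_B\|f(I\cap B)-\bar f(I)\|^2$. Then
$$\sum_{j\in I}\|\Delta_j\bar f(I)\|^2\le\gamma\sigma^2,\qquad \sum_{j<k}\|\Delta_j\Delta_k\bar f(I)\|^2\le\gamma^2\sigma^2.$$

*Proof.* The variables $\beta_j=(\mathbf 1_{j\in B}-q)/(1-q)$ are independent, with mean zero and variance $\gamma$. Deleting $j$ amounts to conditioning on $j\notin B$, which has density $1-\beta_j$. Hence, for distinct $j,k\in I$,
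$$\Delta_j\bar f(I)=\mathbb E_B[\beta_jf(I\cap B)],\qquad \Delta_j\Delta_k\bar f(I)=\mathbb E_B[\beta_j\beta_kf(I\cap B)].$$
Apply Bessel's inequality. ∎

Applied pointwise to $u$, Lemma 2 gives, for all $I$ and $x$,
$$\sum_j\big(\Delta_j\bar u(I)(x)\big)^2+\sum_{j,k}\big(\Delta_j\Delta_k\bar u(I)(x)\big)^2\le C.\tag{7}$$

### A.2 The stack is insensitive to reweighting

Bound (7) only shows that $\partial_w\bar u$ is bounded when $w$ is bounded. The next lemma makes it small. It holds for every dataset, so $w$ may depend on the data.

**Lemma 3.** If $|I|\ge s_0+1$ and $\|w\|_\infty\le1$, then $\|\partial_wu(I)\|\le C\zeta$.

*Proof.* **Step 1: deleting one unit.** Let $p=m/|I|$, so that $1-p\ge\varepsilon/2$. Put $\chi_j=(\mathbf 1_{j\in S}-p)/(1-p)$. For any function $R$ of the draw,
$$\mathbb E_IR-\mathbb E_{I\setminus j}R=\mathbb E_I[\chi_jR].$$
The covariance matrix of $(\mathbf 1_{j\in S})_{j\in I}$ has operator norm $p(1-p)|I|/(|I|-1)\le1/2$. Therefore, for Hilbert-valued $R$,
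$$\sum_j\|\mathbb E_I[\chi_jR]\|^2\le C\,\mathbb E_I\|R\|^2.\tag{8}$$

Let $Ta=\mathbb E_I[av]$, and let $K=TT^*=\mathbb E_I[v\otimes v]$, an operator on $L^2(\mathbb P_X)$. The residual and the weights in (6) are
$$e=g-u_\lambda(I)=\lambda(K+\lambda)^{-1}g,\qquad a=\langle v,e\rangle/\lambda.$$
In particular, $\|e\|\le1$ and $|\langle v,e\rangle|\le1$.

Deleting $j$ replaces $K$ by the positive operator $K-Q_j$, where $Q_j=\mathbb E_I[\chi_j\,v\otimes v]$. By (8), $\sum_j\|Q_j\|_{\rm HS}^2\le C$. Two uses of the resolvent identity give
$$\Delta_ju_\lambda(I)=(K-Q_j+\lambda)^{-1}Q_je=(K+\lambda)^{-1}Q_je+R_j,\qquad \|R_j\|\le\frac{\|Q_j\|_{\rm HS}^2}{\lambda^2}.\tag{9}$$
Put $\chi=n^{-1/2}\sum_jw_j\chi_j$. Summing (9), we see that $\partial_wu_\lambda(I)$ is within $Cn^{-1/2}\lambda^{-2}$ in norm of
$$y_\lambda=(K+\lambda)^{-1}T\big(\chi\langle v,e\rangle\big).$$

**Step 2: averaging over penalties.** We have
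$$\|(K+\lambda)^{-1}T\|^2\le\sup_{x\ge0}\frac{x}{(x+\lambda)^2}=\frac1{4\lambda}.$$
Hoeffding's inequality for sampling without replacement [21] bounds the probability that $|\chi|>t$ by $2\exp(-\varepsilon^2t^2/8)$. Thus $\mathbb E_I[\chi^2\mathbf 1\{\chi^2>C\ell\}]\le C4^{-\ell}$ for a suitable $C$. At $\lambda=\lambda_\ell$, it follows that
$$\|y_\lambda\|^2\le\frac{\mathbb E_I[\chi^2\langle v,e\rangle^2]}{4\lambda}\le C(\ell\rho_\ell+2^{-\ell}),$$
where
$$\rho_\ell=\frac{\langle e,Ke\rangle}{\lambda_\ell}=\big\langle g,\lambda_\ell K(K+\lambda_\ell)^{-2}g\big\rangle.$$
For every $x>0$,
$$\sum_\ell\frac{\lambda_\ell x}{(x+\lambda_\ell)^2}\le\sum_\ell\min\{\lambda_\ell/x,\ x/\lambda_\ell\}\le4.$$
The spectral theorem gives $\sum_\ell\rho_\ell\le4$. Since $\omega_\ell\le1/(\ell\log L)$,
$$\sum_\ell\omega_\ell\|y_{\lambda_\ell}\|^2\le C/\log L.$$
Writing $U=\sum_\ell\omega_\ell u_{\lambda_\ell}$ and using Jensen's inequality, we obtain
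$$\|\partial_wU(I)\|\le C\zeta+Cn^{-1/2}\lambda_{\min}^{-2}.$$

**Step 3: clipping.** For every $x$,
$$\Delta_ju_\lambda(I)(x)=\lambda^{-1}\mathbb E_I[\chi_jv(x)\langle v,e\rangle]+\lambda^{-1}\mathbb E_{I\setminus j}[v(x)\langle v,\Delta_je\rangle].$$
By (9), $\|\Delta_je\|\le\|Q_j\|_{\rm HS}/\lambda$. Together with (8), this gives $\sum_j(\Delta_jU(I)(x))^2\le C\lambda_{\min}^{-4}$.

The first two derivatives of $\operatorname{clip}$ are bounded by one. Taylor's formula therefore gives, pointwise,
$$|\partial_wu(I)|\le|\partial_wU(I)|+Cn^{-1/2}\lambda_{\min}^{-4}.$$
The lemma follows because $\lambda_{\min}=n^{-o(1)}$. ∎

**Lemma 4.** (a) If $|I|\ge n-2$ and $\|w\|_\infty\le1$, then
$$\|\partial_w\bar u(I)\|^2+\sum_{j\in I}\|\partial_w\bar u(I)-\partial_w\bar u(I\setminus j)\|^2\le C\zeta^2.$$
(b) If $|I|\ge n-1$ and the vectors $(w^j)_{j\in I}$ satisfy $\sum_j(w^j_k)^2\le1$ for every $k$, then
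$$\sum_{j\in I}\|\partial_{w^j}\bar u(I\setminus j)\|^2\le C\zeta.$$

*Proof.* (a) We have $\partial_w\bar u(I)=\mathbb E_B\,\partial_wu(I\cap B)$. The event $|I\cap B|<s_0+1$ has probability at most $Ce^{-n/C}$, and $\|\partial_wu\|\le4\sqrt n$ always. Lemma 3 thus gives $\mathbb E_B\|\partial_wu(I\cap B)\|^2\le C\zeta^2$. Apply Jensen's inequality and Lemma 2 to $f=\partial_wu$.

(b) By (7) and Cauchy–Schwarz, every vector $w$ satisfies $\|\partial_w\bar u(I)\|^2\le Cn^{-1}\sum_kw_k^2$. Take $w=\sum_j\sigma_jw^j$ with independent random signs $\sigma_j$, so that $\mathbb E_\sigma w_k^4\le3$. Split $w$ according to whether $|w_k|\le\zeta^{-1/2}$. Use (a) for the small coordinates and the preceding bound for the large ones. This gives
$$\sum_j\|\partial_{w^j}\bar u(I)\|^2=\mathbb E_\sigma\|\partial_w\bar u(I)\|^2\le C\zeta.\tag{10}$$

Let $c_j=n^{-1}\sum_k(w_k^j)^2$, so that $\sum_jc_j\le1$. At most $1/\zeta$ indices have $c_j>\zeta$. By (a), each of them contributes at most $C\zeta^2$ to the sum in (b). For the remaining indices,
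$$\|\partial_{w^j}\bar u(I)-\partial_{w^j}\bar u(I\setminus j)\|^2\le c_j\sum_k\|\Delta_j\Delta_k\bar u(I)\|^2.$$
By (7), these terms sum to at most $C\zeta$. Combine this with (10). ∎

### A.3 A central limit theorem

Let $r^0(O)$ be either $HY-\theta$ or $Hg(X)$. Both are bounded and have mean zero. Define
$$r_i(I)=r^0(O_i)-H_i\,\bar u(I\setminus i)(X_i),\qquad M_{ij}(I)=\Delta_jr_i(I),\qquad T_{ijk}(I)=\Delta_j\Delta_kr_i(I),$$
where $M$ and $T$ are set to zero if two indices coincide. Put
$$F(I)=\frac1{\sqrt n}\sum_{i\in I}r_i(I),\qquad \Gamma(I)=\frac1n\sum_{i\in I}r_i(I)^2+\frac1n\sum_{i,j\in I}M_{ij}(I)M_{ji}(I).$$
We omit the argument when $I=[n]$, and write $I_i=[n]\setminus i$.

Each $r_i(I)$ has conditional mean zero given the other units. By (7), for every $i$ and $I$,
$$r_i(I)^2+\sum_jM_{ij}(I)^2+\sum_{j,k}T_{ijk}(I)^2\le C.\tag{11}$$
Hence $|\Gamma|\le C$. Lemma 1 gives
$$\mathbb EF^2=\mathbb E\Gamma.\tag{12}$$

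**Proposition 1.** Consider any sequence of distributions and learners with $N\to\infty$. On the same units, form a fixed finite number of pairs $(F^a,\Gamma^a)$, possibly with different $q$, $m$, and $r^0$. Suppose they converge jointly in distribution to $(F^a_\infty,\Gamma^a_\infty)$. Then each $\Gamma_\infty^a$ is nonnegative almost surely. Conditionally on all the $\Gamma_\infty$'s, each $F_\infty^a$ has law $\mathcal N(0,\Gamma_\infty^a)$.

*Proof.* Fix one pair $(F,\Gamma)$, and use primes for quantities belonging to any of the pairs. For a set function $f$, let
$$\mathcal Lf=n^{-1/2}\sum_kr_k\,\Delta_kf([n]).$$
If $f(I)$ depends only on the units in $I$, then $\mathbb E[r_kf(I_k)]=0$. Therefore
$$\mathbb E[F\,f([n])]=\mathbb E\,\mathcal Lf.\tag{13}$$
We show that $\mathcal LF-\Gamma$ and $\mathcal L\Gamma'$ are negligible.

**Step 1: the size of the increments.** We have $\Delta_kF=n^{-1/2}(r_k+\sum_iM_{ik})$. For fixed $k$, Lemma 1 gives
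$$\mathbb E\Big(\sum_iM_{ik}\Big)^2\le\sum_i\mathbb EM_{ik}^2+\sum_{i,j}\mathbb ET_{ijk}^2.$$
Thus $\mathbb E\sum_k(\Delta_kF)^2\le C$ by (11).

Expanding the definition gives $\Delta_k\Gamma'=G_k+R_k$, where
$$G_k=\frac2n\Big[\sum_ir_i'M_{ik}'+\sum_{i,j}M_{ji}'T_{ijk}'\Big],$$
$$R_k=\frac1n\Big[(r_k')^2-\sum_i(M_{ik}')^2+2\sum_iM_{ik}'M_{ki}'-\sum_{i,j}T_{ijk}'T_{jik}'\Big].$$
By (11) and Cauchy–Schwarz, $\sum_kG_k^2\le C$ and $\sum_k|R_k|\le C$. Hence $\sum_k(\Delta_k\Gamma')^2\le C$.

**Step 2: $\mathbb E|\mathcal L\Gamma'|\le C\zeta$.** Define
$$z_i=n^{-1/2}\sum_kr_kM_{ik}',\qquad z_{ij}=n^{-1/2}\sum_kr_kT_{ijk}'.$$
By Step 1,
$$\mathcal L\Gamma'=\frac2n\Big[\sum_ir_i'z_i+\sum_{i,j}M_{ji}'z_{ij}\Big]+O(n^{-1/2}).$$
By (11) and Cauchy–Schwarz, it suffices to prove
$$\frac1n\sum_i\mathbb E\Big[z_i^2+\sum_jz_{ij}^2\Big]\le C\zeta^2.\tag{14}$$

Fix $i$. For $k\ne i$, write $r_k=w_k+M_{ki}$ with $w_k=r_k(I_i)$. By Cauchy–Schwarz and (11), the terms involving $M_{ki}$ contribute at most $Cn^{-2}\sum_{i,k}\mathbb EM_{ki}^2\le C/n$ to (14). The remaining parts of $z_i$ and $z_{ij}$ are, respectively,
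$$-H_i\,\partial_w\bar u'(I_i)(X_i)$$
and
$$-H_i\big[\partial_w\bar u'(I_i)-\partial_w\bar u'(I_i\setminus j)\big](X_i)-n^{-1/2}w_jM_{ij}'.$$
The last term again contributes $O(1/n)$. The vector $w$ is bounded, and both $w$ and the functions evaluated at $X_i$ are independent of $O_i$. Integrating over $O_i$ and applying Lemma 4(a) proves (14).

**Step 3: $\mathbb E(\mathcal LF-\Gamma)^2\le C\zeta$.** With $w$ as in Step 2,
$$\mathcal LF-\Gamma=\frac1n\sum_{i,k}(r_k-M_{ki})M_{ik}=\frac1{\sqrt n}\sum_i\xi_i,\qquad \xi_i=-H_i\,\partial_w\bar u(I_i)(X_i).$$
Lemma 4(a) gives $\mathbb E\xi_i^2\le C\zeta^2$. For $j\ne i$, put $w_k^j=M_{kj}(I_i)$ and
$$\xi_i^{(j)}=-H_i\,\partial_{w-w^j}\bar u(I_i\setminus j)(X_i).$$
For $k\notin\{i,j\}$ we have $w_k-w_k^j=r_k(I_i\setminus j)$, so $\xi_i^{(j)}$ does not depend on $O_j$. Both $\xi_i$ and $\xi_i^{(j)}$ have mean zero given the units other than $i$. Moreover,
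$$\xi_i-\xi_i^{(j)}=-H_i\big[\partial_w\bar u(I_i)-\partial_w\bar u(I_i\setminus j)+\partial_{w^j}\bar u(I_i\setminus j)\big](X_i).$$
By (11), $\sum_j(w_k^j)^2\le C$. The two parts of Lemma 4 give $\sum_j\mathbb E(\xi_i-\xi_i^{(j)})^2\le C\zeta$. Lemma 1 completes this step.

**Step 4: the limit.** Let $\boldsymbol\Gamma$ be the vector of all the $\Gamma^a$. Let $\Psi(x,y)=e^{\mathrm itx}b(y)$, where $b$ is smooth and compactly supported. Apply (13) to $f(I)=\Psi(F(I),\boldsymbol\Gamma(I))$ and expand each $\Delta_kf$ to first order. By Step 1, the remainders contribute $O(n^{-1/2})$ in expectation. Steps 2 and 3 give
$$\mathbb E[F\,\Psi(F,\boldsymbol\Gamma)]=\mathrm it\,\mathbb E[\Gamma\,\Psi(F,\boldsymbol\Gamma)]+o(1).$$
We may pass to the limit, since $\boldsymbol\Gamma$ and $\mathbb EF^2$ are bounded.

As $b$ is arbitrary, the conditional characteristic function $c(t)=\mathbb E[e^{\mathrm itF_\infty}\mid\boldsymbol\Gamma_\infty]$ satisfies $c'(t)=-t\Gamma_\infty c(t)$. This holds almost surely for all rational $t$, and then for all $t$ by continuity. Therefore $c(t)=\exp(-t^2\Gamma_\infty/2)$. Since $|c(t)|\le1$, we also have $\Gamma_\infty\ge0$. ∎

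### A.4 Proof of Theorem 1

The function $\widetilde u(I_i)$ is independent of $O_i$, so $\mathbb E\psi_i=\theta$. From now on, $(F,\Gamma)$ refers to $r^0=HY-\theta$.

**Passing to the population stack.** Fix the $n$ main units and a set $I$. View $v(x)$ as a vector of norm at most one in the $L^2$ space of the draw. The population weights are $a=(\Sigma+\lambda)^{-1}c$, where
$$\Sigma=\mathbb E_X[v(X)\otimes v(X)],\qquad c=\mathbb E_X[g(X)v(X)].$$
The empirical weights use the validation averages $\widehat\Sigma$ and $\widehat c$ of $\pi_0\pi_1H^2\,v(X)\otimes v(X)$ and $\pi_0\pi_1H^2Yv(X)$. By (1), these are unbiased. Their mean squared errors, in Hilbert–Schmidt and Hilbert norm, are at most $C/n_0$. Also $\|a\|\le1/\lambda$ and
$$\widehat a-a=(\widehat\Sigma+\lambda)^{-1}\big[(\widehat c-c)-(\widehat\Sigma-\Sigma)a\big].$$
Taking expectation over the validation units,
$$\mathbb E\sup_x|\widehat u(I)(x)-u(I)(x)|^2\le C\lambda_{\min}^{-4}/n_0=:\delta_N\to0.$$
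Lemma 2, applied pointwise to $\widehat u-u$, now gives
$$\mathbb E\Big[\big((\widetilde u-\bar u)(I_i)(X_i)\big)^2+\sum_j\big(\Delta_j(\widetilde u-\bar u)(I_i)(X_i)\big)^2\Big]\le C\delta_N.$$
Lemma 1, applied conditionally on the validation units, and Cauchy–Schwarz yield
$$\mathbb E\big(\sqrt n(\widehat\theta-\theta)-F\big)^2\le C\delta_N,\qquad \mathbb E|\widehat V-\Gamma_+|\le C\sqrt{\delta_N}+C/n.\tag{15}$$
The term $C/n$ accounts for centering at $\widehat\theta$ rather than $\theta$.

**Bounding the variance from below.** Let primes refer to $r^0=Hg(X)$, with the same $\bar u$. Then $M'=M$ and $r_i=r_i^\star+r_i'$, where $r_i^\star=H_i(Y_i-g(X_i))-\theta$. Hence
$$\Gamma-\Gamma'=\frac1n\sum_i(r_i^\star)^2+\frac2n\sum_ir_i^\star r_i'.$$
By (1), $r_i^\star r_i'(I)$ has conditional mean zero given the other units. Lemma 1 and (11) show that the last term has mean square $O(1/n)$. The first term is an average of bounded i.i.d. variables with mean $V^\star$. Thus $\Gamma=\Gamma'+V^\star+o_{\mathbb P}(1)$.

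**Conclusion.** Take any sequence of instances in the supremum. The vectors $(F,\Gamma,F',\Gamma')$ are tight, so every subsequence has a further subsequence along which they converge in distribution. Proposition 1 gives $\Gamma_\infty'\ge0$, and hence $\Gamma_\infty\ge v_0$. It also gives $F_\infty/\sqrt{\Gamma_\infty}\sim\mathcal N(0,1)$.

By (15), the studentized estimator has the same limit. Convergence is uniform in $t$ because $\Phi$ is continuous. Since the sequence of instances was arbitrary, the theorem follows. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Since $\Gamma$ is bounded and every subsequential limit is nonnegative, $\mathbb E\Gamma_+-\mathbb E\Gamma\to0$ uniformly. By (12) and (15), it suffices to bound $\mathbb E\Gamma$.

By (2),
$$\mathbb Er_i^2=V^\star+\mathbb E\|\bar u(I_i)-g\|^2/(\pi_0\pi_1).$$
For the cross terms, put $d_{ij}=\Delta_j\bar u(I_i)(X_i)$ and $b_i=\mathbb E[H_i\mid W_i]$. The $d_{ij}$ are functions of the records, and the $H_i$ are independent given the records. Therefore
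$$\mathbb E[M_{ij}M_{ji}]=\mathbb E[b_ib_jd_{ij}d_{ji}]\le\tfrac12\mathbb E[b_i^2d_{ij}^2+b_j^2d_{ji}^2].$$
The variable $d_{ij}$ depends on unit $i$ only through $X_i$. By the definition of leakage,
$$\pi_0\pi_1\mathbb E[b_i^2d_{ij}^2]\le\eta\,\mathbb E\|\Delta_j\bar u(I_i)\|^2.$$
Sum over $j$, and use exchangeability and Lemma 2:
$$\begin{aligned}\pi_0\pi_1(\mathbb E\Gamma-V^\star)&\le\mathbb E\|\bar u(I_1)-g\|^2+\eta\gamma\,\mathbb E\|u(I_1\cap B)-\bar u(I_1)\|^2\\&\le\max\{1,\eta\gamma\}\,\mathbb E\|u(I_1\cap B)-g\|^2.\end{aligned}\tag{16}$$
The last step is the bias–variance decomposition over $B$.

For $|I|\ge s_0$, compare the minimizer of (6) with the weights $a=(d+1)\mu_D$. Clipping does not increase the distance to $g$, and every penalty is at most $2^{-L}$. Jensen's inequality gives
$$\|u(I)-g\|^2\le\mathbb E_I\Big\|\mu_0\widehat h_S+\sum_j\mu_jf_j-g\Big\|^2+2^{-L}(d+1)\|\mu\|_2^2,$$
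where $\widehat h_S$ is the fit on $S$. The records in $S$ are i.i.d., so the right side has expectation $\pi_0\pi_1\big(V_{\rm ext}(m,\mu)-V^\star+e_N(\mu)\big)$. The event $|I_1\cap B|<s_0$ contributes at most $Ce^{-n/C}$. Substituting in (16) proves the theorem. ∎

**Corollary 1.** Apply Proposition 1 jointly to all grid points, along a convergent subsequence. As in Appendix A.4, each $\Gamma_\infty^q$ is at least $v_0$. The minimizer of $\Gamma_\infty^q+\varepsilon U_q$ is almost surely unique and is a function of $(\boldsymbol\Gamma_\infty,U)$. Given these variables, every $F_\infty^q/\sqrt{\Gamma_\infty^q}$ is standard normal. By (15) and the continuous mapping theorem, the selected studentized statistic has a standard normal limit.

The variance bound follows from $\widehat V_{\widehat q}\le\widehat V_q+\varepsilon$ and Theorem 2. ∎

### A.6 Proof of Theorem 3

**The distributions.** Choose $b\in(0,\eta_0)$ with $t(1+b)>1$. Then choose $a\in(0,1/2)$ so small that
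$$\sqrt a+\sqrt b<1,\qquad \frac b{1-a}<\eta_0,\qquad \kappa:=\frac{1+b}{(1+b)^2-a^2}<t.$$
Let $\nu>0$ be a small constant, chosen below, and put $J=\lceil(N+N^{2/3})/\nu\rceil$.

The covariate is $X=(j,e)\in[J]\times\{\pm1\}$, and we call $j$ the group. Write $Z=2A-1$, so that $H=2Z$. For signs $s_j,\sigma_{j,e}$ and $|\tau|\le N^{-1/4}$, define
$$\mathbb P\big(X=(j,e),Z=z,Y=y\big)=\frac{p_{j,\tau}(e,z,y)}{8J},$$
$$p_{j,\tau}(e,z,y)=1+\sqrt a\,\sigma_{j,e}\,y+\sqrt b\,s_je\,zy+\tau\big(zy+\sqrt b\,s_je\big).$$
Let $\mathcal P_N$ contain all these laws. For large $N$, $p_{j,\tau}\ge c_0:=(1-\sqrt a-\sqrt b)/2$.

Summing over $y$ shows that $Z$ is fair and independent of $X$, so each law arises from an experiment satisfying Assumption 1. Each group has probability $1/J$. For every choice of signs,
$$\theta=2\,\mathbb E[ZY]=2\tau.$$
At $\tau=0$ we have $g(j,e)=\sqrt a\,\sigma_{j,e}$, $V^\star=4(1-a)$, and blinded leakage $b/(1-a)$. These values change by $o(1)$ uniformly over $\mathcal P_N$. This proves the first claim.

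**The learner.** Let $\widehat h(x)=aY_i$ if exactly one training unit $i$ has $X_i=x$, and let $\widehat h(x)=0$ otherwise. With $\lfloor tN\rfloor$ training units, the first case has probability tending to $p_*=(t\nu/2)e^{-t\nu/2}$. Both $\mathbb E\langle g,\widehat h\rangle$ and $\mathbb E\|\widehat h\|^2$ tend to $a^2p_*$. Since $V(h)=4\mathbb E(Y-h(X))^2-\theta^2$, we obtain, uniformly over $\mathcal P_N$,
$$V_{\rm ext}(\lfloor tN\rfloor)\to v_{\rm ext}:=4(1-a^2p_*)=4\big(1-ta^2\nu/2+O(\nu^2)\big).\tag{17}$$

**The information about $\tau$.** Give the signs independent uniform priors. Give the statistician a Poisson number of units with mean $\nu J$. This number is at least $N$ with probability tending to one. On that event apply $\mathcal C_N$ to the first $N$ units, and otherwise return the empty interval. Coverage changes by $o(1)$, and expected squared length does not increase.

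After integrating out the signs, the $J$ groups are i.i.d. and each has a Poisson$(\nu)$ size. Given size $r$, the triples $(e_i,z_i,y_i)$ in a group have density
$$Q_{r,\tau}=\mathbb E_{s,\sigma}\prod_{i=1}^rp_{j,\tau}(e_i,z_i,y_i)$$
with respect to the uniform law. Its derivatives satisfy
$$|\partial_\tau^kQ_{r,\tau}|\le(2r/c_0)^kQ_{r,\tau}.\tag{18}$$
Let $\mathcal I_r$ be its Fisher information at $\tau=0$. By (18), $\mathcal I_r\le4r^2/c_0^2$. Since $Q_{1,\tau}=1+\tau z_1y_1$, we have $\mathcal I_1=1$.

For $r=2$, put $x_i=z_iy_i$. Then
$$Q_{2,0}=1+a\mathbf 1\{e_1=e_2\}y_1y_2+b\,e_1e_2x_1x_2,\qquad \partial_\tau Q_{2,0}=(x_1+x_2)(1+b\,e_1e_2).$$
Under the uniform law, the $e_i$, $x_i$, and $y_i$ are independent signs. The average of $(\partial_\tau Q_{2,0})^2/Q_{2,0}$ given $e_1\ne e_2$ is $2(1-b)$. Given $e_1=e_2$, it is
$$\frac{2(1+b)^3}{(1+b)^2-a^2}=2(1+b)+2\kappa a^2.$$
Thus $\mathcal I_2=2+\kappa a^2$. The information per unit is
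$$\mathcal I=\frac1\nu\sum_re^{-\nu}\frac{\nu^r}{r!}\mathcal I_r=1+\kappa a^2\nu/2+O(\nu^2).\tag{19}$$
Since $\kappa<t$, (17) and (19) allow us to fix $\nu$ so small that $\delta:=4/\mathcal I-v_{\rm ext}>0$.

**From information to length.** Put $\tau=h/\sqrt N$, and give $h$ a $\mathcal N(0,R^2)$ prior truncated to $|h|\le N^{1/4}$. By (18), Taylor expansion over the i.i.d. groups shows that the likelihood ratio of $h$ against zero is
$$\Lambda_N(h)=\exp\big(hS_N-h^2\mathcal I/2+o_{\mathbb P}(1)\big),$$
where $S_N\rightsquigarrow\mathcal N(0,\mathcal I)$ under $h=0$.

The limit of $\Lambda_N(h)$ has mean one, so $\Lambda_N(h)$ is uniformly integrable for each $h$. For any constant $c$, its difference from $\exp(hS_N-h^2\mathcal I/2)$ therefore tends to zero in $L^1$ on the event $|S_N|\le c$. By dominated convergence, this remains true after integrating over the prior. Also, $S_N$ is tight under the marginal law of the data. Hence the posterior of $h$ is, in total variation and in probability, asymptotically normal with variance $(\mathcal I+R^{-2})^{-1}$.

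Since $\theta=2h/\sqrt N$, the posterior coverage of $\mathcal C_N$ is at most
$$2\Phi\Big(\tfrac14\sqrt{N(\mathcal I+R^{-2})}\,|\mathcal C_N|\Big)-1+o_{\mathbb P}(1).$$
Its expectation is at least $1-\alpha-o(1)$ by assumption. The function $x\mapsto2\Phi(\sqrt x)-1$ is increasing and concave. Jensen's inequality gives, with expectation under the prior mixture,
$$\liminf_N\frac{N\,\mathbb E|\mathcal C_N|^2}{4z_{1-\alpha/2}^2}\ge\frac4{\mathcal I+R^{-2}}.$$
The supremum over $\mathcal P_N$ is at least this average. Let $R\to\infty$ and use (17). ∎

### A.7 Polynomially many refits suffice

Criterion (4) is a weighted kernel ridge regression with kernel $\mathbb E_I[v(x)v(x')]$. Let $\mathbf K$ be its matrix on the validation covariates, and let $\mathbf k(x)$ be the vector of kernel values between $x$ and those covariates. With $\Omega=\operatorname{diag}(\pi_0\pi_1H_i^2)$ and $\mathbf Y$ the validation outcomes,
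$$\widehat u_\lambda(I)(x)=\mathbf k(x)^\top\Omega^{1/2}\big(\Omega^{1/2}\mathbf K\Omega^{1/2}+n_0\lambda\,\mathrm{Id}\big)^{-1}\Omega^{1/2}\mathbf Y.$$
On positive semidefinite kernels bounded by one, this expression is Lipschitz in the kernel entries, with a constant polynomial in $N$.

Replace $\mathbb E_I$ and $\mathbb E_B$ by averages over independent draws. By Hoeffding's inequality and a union bound, polynomially many draws compute all the scores $\psi_i$ and $\psi_i^{(j)}$ to within $N^{-2}$, except with probability $e^{-N}$. Outside that event, $\sqrt n\,\widehat\theta$ and $\widehat V$ change by $O(1/N)$. On that event they remain $O(N)$, because of clipping.

Unbiasedness is preserved, since unit $i$ enters its own prediction only through $X_i$. Theorems 1 and 2 and Corollary 1 therefore also hold for this implementation. ∎
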